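# Square-Root Regret for High-dimensional Convex Functions of Few Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

A convex function of $D$ variables is to be minimized from noisy values, and only $d\ll D$ unknown variables affect it. Existing regret bounds either grow polynomially with $D$ or grow faster than $\sqrt T$ in the number $T$ of evaluations. We give an algorithm that selects variables by hierarchical diagonal sampling inside each query of a cutting-plane method. On the cube its regret is $\mathrm{poly}(d,\log DT)\sqrt T$, with no assumption on smoothness or signal strength. This answers a question of Wang, Du, Balakrishnan and Singh. On other domains, the cost of the extrinsic dimension is governed by the boxes that fit inside the domain. With matching lower bounds, this determines the minimax regret up to $\mathrm{poly}(d,\log DT)$ on every $\ell_p$ ball and on its nonnegative part.

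## 1. Introduction

We study the minimization of a convex function $f$ over a known domain $K\subset\mathbb R^D$, when each evaluation is noisy and is charged for its suboptimality. Such problems arise in tuning a running system or dividing a budget among many uses. Often only a few of the variables matter. For linear $f$ on the cube, this sparsity removes the dependence on $D$ and preserves regret of order $\sqrt T$. Wang et al. (2018) asked whether the same rate, with polylogarithmic dependence on $D$, is possible for convex functions.

We show that it is, and we determine what happens beyond the cube. For functions of $d\ge2$ variables and $1\le p\le\infty$, the minimax regret is as follows, up to a factor $\mathrm{poly}(d,\log DT)$ and the trivial cap $T$.

| Domain | Minimax regret |
|---|---|
| Cube | $\sqrt T$ |
| $\ell_p$ ball | $D^{\min\{1/2,\,1/p\}}\sqrt T$ |
| Nonnegative part of the $\ell_p$ ball | $D^{1/p}\sqrt T$ |

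Our starting point is the Hierarchical Diagonal Sampling (HDS) of Chen, Castro and Krause (2012). HDS tests a group of variables by moving them together away from a background point, and splits the groups that change the function. It runs once, before optimization, because a Gaussian process prior makes every active variable visible. A convex function gives no such guarantee, since a variable may be weak or may matter only near the optimum. We therefore run a diagonal test at every point the optimizer requests. Either the test finds a new active variable, or convexity certifies that the unselected variables cannot appreciably lower the value there.

**Related Work** The closest work is Wang et al. (2018). Assuming sparse gradients and a bounded Hessian, they obtain error $T^{-1/4}$ with logarithmic dependence on $D$, and $T^{-1/3}$ if the Hessian is Lipschitz. One of their algorithms also enlarges a set of selected variables, by estimating the gradient at the current solution. Balasubramanian & Ghadimi (2018) use sparsity in a model where two evaluations share their noise. Tyagi & Gärtner (2013) treat Hölder functions of few variables, with an exponent of $T$ that worsens with $d$.

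Convex bandit algorithms that ignore sparsity attain $\tilde O(D^{3/2}\sqrt T)$ on the cube and the ball (Fokkema et al., 2024; Bakhtiari et al., 2026). Lattimore (2021) obtains $\tilde O(D\sqrt T)$ for ridge functions. For sparse *linear* functions, the known bounds are $\tilde O(\sqrt{dDT})$ in general (Abbasi-Yadkori et al., 2012) and $\tilde O(d\sqrt T)$ on the cube (Lattimore et al., 2015). Our geometric parameter is related to the design eigenvalue of Hao et al. (2020).

Several of our tools are standard. Bisection between two inputs with different values appears in Blum et al. (1995) and DeVore et al. (2011). Sampling to a relative accuracy follows Dagum et al. (2000). Agarwal et al. (2013) combine adaptive confidence intervals with cutting planes, and Lee et al. (2018) derive cuts from approximate values.

## 2. Model and Problem Statement

Let $K\subset\mathbb R^D$ be a convex body, that is, a compact convex set with nonempty interior. The unknown $f:K\to\mathbb R$ is convex and continuous, with $\max f-\min f\le1$. Its value depends only on the coordinates in an unknown *active set* $\mathcal A$, where $|\mathcal A|\le d$. The numbers $d\le D$ and $T$ are known.

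In round $t$ we choose $x_t\in K$ and observe $f(x_t)+\nu_t$, where $\nu_t$ is conditionally centered and 1-sub-Gaussian. The regret is $R_T=\sum_{t\le T}(f(x_t)-\min f)$. We write $R_T^*$ for the minimax expected regret and put $L=\log(11DT)$. Logarithms are natural, and $O(\cdot)$ hides only absolute constants.

**Designs:** Let $Z$ be a convex body, and let $\rho_i$ be half the length of its projection on axis $i$. A *design* for $Z$ consists of a point $c$ and a finitely supported random vector $w\ge0$ such that the box $c+\prod_i[-w_i,w_i]$ always lies in $Z$. Its *quality* is $\min_i\mathbb E(w_i/\rho_i)^2$. Let $\lambda(Z)\in(0,1]$ be the supremum of the qualities. It is unchanged by translating $Z$ or rescaling its coordinates.

For $V\subsetneq\{1,\dots,D\}$, write $x=(y,z)$ with $y=x_V$. Let $K_V$ be the projection of $K$ on the coordinates in $V$. If $y$ is interior to $K_V$, the *fiber* $K(y)=\{z:(y,z)\in K\}$ is a convex body. For $V=\emptyset$ the only fiber is $K$. Define
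$$\lambda_d(K)=\inf\{\lambda(K(y)):\ |V|<d,\ y\in\operatorname{int}K_V\}.$$

Throughout Sections 3 and 4 we set $\lambda=\lambda_d(K)/2$, so each of these fibers has a design of quality at least $\lambda$. We assume $\lambda\ge1/T$, since our regret bound is otherwise trivial.

## 3. Variable Selection

The algorithm keeps a set $V\subseteq\mathcal A$ of selected variables and a baseline $b<\min f$. Put
$$h=f-b,\qquad \psi=\log h,\qquad \mu=\min h .$$
In this section $b$ is fixed and $0<\mu\le4$.

### 3.1. Sequential Estimation

We measure $h$ to relative accuracy, so that poor points receive few samples. Let $r_n=\sqrt{6L/n}$. Let $\mathcal E$ be the event that, for every $n$, the average noise over each block of $n$ consecutive rounds is at most $r_n$ in absolute value. A union bound gives $P(\mathcal E^c)\le2T^2e^{-3L}\le1/T$.

For $\epsilon\le1$, the procedure Estimate$(x,\epsilon)$ samples $x$ repeatedly. Let $\hat h_n$ be the mean of the first $n$ observations minus $b$. The procedure returns $\log\hat h_n$ at the first $n$ with $r_n\le\epsilon\hat h_n/2$. We call $\epsilon^{-2}$ the *price* of this call.

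**Lemma 3.1.** *On $\mathcal E$, the output is within $\epsilon$ of $\psi(x)$. The regret incurred is $O(L/\mu)$ times the price.*

*Proof.* At stopping, $|h(x)/\hat h_n-1|\le\epsilon/2$, which gives the accuracy. The stopping rule holds once $r_n\le\epsilon h(x)/3$, so $n\le1+54L/(\epsilon h(x))^2$. Each sample has regret at most $h(x)$, and $\mu\le h(x)\le5$. ∎

### 3.2. Hierarchical Search

Suppose that $\zeta_V=0$, that the axis-parallel box with opposite corners $x$ and $x+\zeta$ lies in $K$, and that
$$\psi(x+\zeta)-\psi(x)\ge\gamma,\qquad 0<\gamma\le1 .$$
Let $p_j$ agree with $x+\zeta$ in the first $j$ coordinates and with $x$ in the rest. For an interval $I=\{j+1,\dots,j'\}$, put $\Delta(I)=\psi(p_{j'})-\psi(p_j)$.

Search$(x,\zeta,\gamma)$ explores a balanced binary tree of intervals, starting from the root $\{1,\dots,D\}$. It tests a node by calling Estimate at the two endpoints $p_j,p_{j'}$ with accuracy $\gamma/(8d)$. The node is accepted if its estimated increment is at least $\gamma/(2d)$. Both children of an accepted node are tested, and the first accepted leaf is returned.

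**Lemma 3.2.** *On $\mathcal E$, Search returns a variable in $\mathcal A\setminus V$, at total price $O(d^3L/\gamma^2)$.*

*Proof.* Increments are estimated within $\gamma/(4d)$. An accepted node therefore has $\Delta(I)>0$, so it meets $\mathcal A\setminus V$. At most $d$ nodes are accepted per level, and $O(dL)$ nodes are tested in all.

Put $a_I=|\mathcal A\cap I|$, and call $I$ *heavy* if $a_I\ge1$ and $\Delta(I)\ge\gamma a_I/d$. The root is heavy. Both $\Delta$ and $a$ add over children, and $a_I=0$ implies $\Delta(I)=0$. Hence every heavy internal node has a heavy child. Heavy nodes are accepted when tested, so the search reaches an accepted leaf. ∎

### 3.3. Diagonal Testing

We would like to minimize
$$g_V(y)=\min_{z\in K(y)}h(y,z),\qquad y\in K_V .$$
This function is convex, has at most $d$ variables, and has minimum $\mu$ whatever $V$ is. We cannot evaluate it directly, because the inner minimum involves the unselected variables. The following procedure either evaluates it or selects one of them.

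Let $J$ be the least positive integer with $4^{-J}\le\lambda/2$. Then $J=O(L)$ and $4^{-J}>\lambda/8$. Given $\eta\in(0,1]$, set, for $j=1,\dots,J$,
$$\alpha_j=2^{-j},\qquad \gamma_j=\frac{\alpha_j\eta}{48d},\qquad n_j=\Big\lceil\frac{64JL\alpha_j^2}{\lambda}\Big\rceil .$$

**Algorithm 1** Probe$(y)$

1. If $|V|=d$, take any $c\in K(y)$ and go to step 4.
2. Take a design $(c,w)$ for $K(y)$ of quality at least $\lambda$. For each $j\le J$, draw $n_j$ independent diagonals $\zeta=(\xi_iw_i)_i$, each with a fresh $w$ and independent uniform signs $\xi_i$.
3. For each diagonal drawn at scale $j$, call Estimate at $(y,c+\zeta)$ and $(y,c)$ with accuracy $\gamma_j/2$. If the first output exceeds the second by at least $2\gamma_j$, return the variable found by Search$((y,c),(0,\zeta),\gamma_j)$.
4. Return the value $G=\text{Estimate}((y,c),\eta/2)$ and the *witness* $(y,c)$.

**Proposition 3.3.** *Let $y\in\operatorname{int}K_V$. Outside $\mathcal E^c$ and an event of conditional probability at most $e^{-2L}$ given the past, Probe returns either a variable in $\mathcal A\setminus V$ or a value with $|G-\log g_V(y)|\le\eta$. Its price is $O(d^2L^3/(\lambda\eta^2))$, plus $O(d^5L/(\lambda\eta^2))$ if it returns a variable.*

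*Proof.* If Search is called, the true increment is at least $\gamma_j$, so Lemma 3.2 applies. Since $\alpha_j^2>\lambda/8$, we have $n_j=O(L^2\alpha_j^2/\lambda)$ and $\gamma_j^{-2}=O(d^2/(\lambda\eta^2))$. Summing $n_j\gamma_j^{-2}$ over $j$ and using Lemma 3.2 gives the two prices.

Write $\phi(z)=h(y,z)$. If $\log\phi(c)-\log g_V(y)\le\eta/2$, the value in step 4 is accurate. This includes the case $|V|=d$, where $V=\mathcal A$. We show that in the remaining case Search is called with high probability.

In that case $\phi(c)-\min\phi\ge\eta\phi(c)/4$. The design has positive quality, so $K(y)$ contains a segment centered at $c$ along every axis, and $c$ is an interior point. Let $v$ be a subgradient of $\phi$ at $c$. It vanishes on the inactive coordinates, because $\phi$ is constant along their segments. Convexity gives $\phi(c)-\min\phi\le\sum_i2|v_i|\rho_i$. Hence some $i$ satisfies
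$$|v_i|\rho_i\ge\frac{\eta\,\phi(c)}{8d}.$$

Put $X=w_i/\rho_i\in[0,1]$. Then $\mathbb EX^2\ge\lambda$ and
$$X^2\le\lambda/2+\sum_{j\le J}4\alpha_j^2\,\mathbf 1\{X\ge\alpha_j\}.$$
So some $j$ has $P(X\ge\alpha_j)\ge\lambda/(8J\alpha_j^2)$.

Given $w$, with probability at least $1/4$ the sign $\xi_i$ agrees with that of $v_i$ and $\sum_{l\ne i}\xi_lv_lw_l\ge0$. When this happens and $X\ge\alpha_j$,
$$\phi(c+\zeta)\ge\phi(c)+\langle v,\zeta\rangle\ge\phi(c)\Big(1+\frac{\alpha_j\eta}{8d}\Big).$$
The increment of $\psi$ is then at least $\alpha_j\eta/(16d)=3\gamma_j$, which triggers Search. The probability that none of the $n_j$ diagonals has this property is at most $\exp(-n_j\lambda/(32J\alpha_j^2))\le e^{-2L}$. ∎

## 4. Optimization

### 4.1. Cutting Planes under Relative Error

We need a low-dimensional method that tolerates relative errors and queries only feasible points. We obtain each cut by climbing the function $\log g(x)-\beta\|x\|^2$. Where the climb stops, every subgradient of $g$ is close to $2\beta g(x)x$, so the stopping point itself supplies the direction of the cut. Set
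$$\beta=200L,\qquad\tau=\frac1{6\beta^2d^{3/2}},\qquad\eta=\beta\tau^2=\Theta\big((dL)^{-3}\big).$$

**Proposition 4.1.** *Let $Q\subset\mathbb R^k$ be a convex body with $k\le d$, and let $g:Q\to[\mu,e^L\mu]$ be convex with minimum $\mu>0$. Suppose each query $x$ receives an arbitrary answer $G(x)$ within $\eta$ of $\log g(x)$. There is a deterministic procedure that makes $O(d^5L^5)$ queries, all interior to $Q$, whose smallest answer $G^*$ satisfies $\mu/2\le e^{G^*}\le5\mu$.*

*Proof.* If $k=0$, one query suffices. Otherwise we use two facts about a convex body $C\subset\mathbb R^k$ whose uniform distribution has mean zero and identity covariance.

- $C$ contains the unit ball and lies in the ball of radius $k+1$ (Kannan et al., 1995).
- A halfspace containing a point of norm $t$ holds at least a fraction $1/e-t$ of the volume of $C$ (Bertsimas & Vempala, 2004).

Start with $C=Q$ and perform up to $\lceil4dL\rceil$ iterations. In each, choose affine coordinates that put $C$ in the position above.

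*The climb.* The score of a queried point is $G(x)-\beta\|x\|^2$. Start at $x=0$ and query the $2k$ points $x\pm\tau e_i$. If one of them has a score exceeding the recorded score of $x$ by at least $\eta$, move there, record that score, and repeat. Otherwise stop.

Any two answers differ by at most $L+2\eta\le2L$. Since recorded scores increase, there are at most $2L/\eta$ moves, and $\beta\|x\|^2\le2L$ throughout. Thus $\|x\|\le1/10$ and all queries are interior to $C$. The total number of queries is $O(d^2L^2/\eta)=O(d^5L^5)$.

*The cut.* At the stopping point,
$$\log g(x\pm\tau e_i)-\log g(x)\le u_\pm:=\pm2\beta\tau x_i+4\beta\tau^2,$$
and $|u_\pm|\le\beta\tau/2\le1$. Let $v$ be a subgradient of $g$ at $x$. Using $e^u-1\le u+u^2$ for $|u|\le1$,
$$\pm\tau v_i/g(x)\le e^{u_\pm}-1\le\pm2\beta\tau x_i+\beta^2\tau^2 .$$
Therefore $\|v/g(x)-2\beta x\|\le\sqrt d\,\beta^2\tau=1/(6d)$. Every $x'\in C$ has $\|x'-x\|\le3d$, so the subgradient inequality gives
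$$g(x')\ge g(x)/2\quad\text{for all }x'\in C\text{ with }\langle x,x'-x\rangle\ge0. \tag{1}$$
If $x=0$, discard all of $C$ and terminate. Otherwise discard the points with $\langle x,x'-x\rangle>0$. This removes at least a fraction $1/e-1/10>1/4$ of the volume.

*Termination.* Let $x^*$ minimize $g$. On the set $(1-e^{-L})x^*+e^{-L}Q$ we have $g\le2\mu$. Its volume relative to $Q$ is $e^{-kL}>(3/4)^{4dL}$, so some iteration discards one of its points. By (1), the stopping point of that iteration has $g(x)\le4\mu$. Hence $e^{-\eta}\mu\le e^{G^*}\le4e^\eta\mu$. ∎

### 4.2. Regret

The complete algorithm raises the baseline in phases. Put $\delta=d^7L^8/\sqrt{\lambda T}$. All procedures are halted when $T$ rounds have been used.

**Algorithm 2** Joint selection and optimization

1. Sample any point of $K$ for $\lceil6L\rceil$ rounds. Set $b$ to the mean observation minus 3, and set $V=\emptyset$.
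2. Run the procedure of Proposition 4.1 on $K_V$, answering its queries by Probe. Whenever Probe returns a variable, add it to $V$ and restart this step.
3. Let $\hat\mu=e^{G^*}$, and let $\hat x$ be the witness of that answer. If $\hat\mu\le\delta$, play $\hat x$ in all remaining rounds. Otherwise increase $b$ by $\hat\mu/10$ and return to step 2.

**Theorem 4.2.** *For every convex body $K$ with $\lambda_d(K)>0$,*
$$R_T^*=O\Big(d^7L^8\sqrt{T/\lambda_d(K)}\Big).$$
*Algorithm 2 attains this bound.*

*Proof.* We must show $\mathbb ER_T=O(\delta T)$, which is trivial if $\delta>1$. Assume $\delta\le1$, and note that $\delta\ge1/T$.

At most $T$ calls to Probe begin within the horizon. So with probability at least $1-2/T$, the event $\mathcal E$ holds and no call meets the exceptional event of Proposition 3.3. The complement contributes at most 2 to the expected regret, and we exclude it.

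A *phase* is the time spent in step 2 with one value of $b$. We claim that every phase has $\delta/10\le\mu\le4$. Step 1 gives $1\le\mu\le4$. If the claim holds in a phase, then
$$\mu\le g_V\le\mu+1\le(1+10/\delta)\mu\le e^L\mu .$$
Propositions 3.3 and 4.1 then give $\mu/2\le\hat\mu\le5\mu$. If another phase follows, then $\mu>\delta/5$, and the new value of $\mu$ lies in $[\mu/2,\,0.95\mu]$. This proves the claim. It also shows that the sum of $1/\mu$ over all phases is $O(1/\delta)$.

A phase contains at most $d+1$ runs of the cutting-plane procedure. Each run makes $O(d^5L^5)$ calls to Probe, of which at most one returns a variable. The price of a phase is therefore
$$O\Big(d\cdot\frac{d^5L^5\cdot d^2L^3+d^5L}{\lambda\eta^2}\Big)=O\big((dL)^{14}/\lambda\big).$$
By Lemma 3.1, all phases together incur regret $O(d^{14}L^{15}/(\lambda\delta))=O(\delta T)$.

Step 1 incurs regret $O(L)$. The final point satisfies $f(\hat x)-\min f\le h(\hat x)\le e^{\eta/2}\hat\mu\le2\delta$, so it adds at most $2\delta T$. ∎

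Wang et al. (2018) work on all of $\mathbb R^D$ and assume only that each gradient is sparse, with a support that may vary. Theorem 4.2 covers their setting, without their conditions on the Hessian.

**Corollary 4.3.** *Let $f:\mathbb R^D\to\mathbb R$ be convex and differentiable, with $\|\nabla f\|_0\le d$ and $\|\nabla f\|_1\le H$ everywhere, and with a minimizer in $[-B,B]^D$. Let the noise be $\sigma$-sub-Gaussian. Given these parameters, there is an algorithm with*
$$\mathbb ER_T/T=O\big((\sigma+HB)\,d^7L^8\,T^{-1/2}\big).$$
*The average of its queries has expected optimization error obeying the same bound.*

*Proof.* Let $M$ be the effective domain of the convex conjugate of $f$. The range of $\nabla f$ lies in $M$ and contains the relative interior of $M$ (Rockafellar, 1970, Theorems 23.4 and 23.5). That relative interior is thus a convex set covered by finitely many $d$-dimensional coordinate subspaces. A subspace not containing it meets it in a null set of its affine hull. So one of these subspaces contains it, and hence contains $M$. It follows that $f$ depends on a fixed set of at most $d$ variables.

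On $K=[-B,B]^D$ we have $\max f-\min f\le2HB$. Every fiber is a box, so $\lambda_d(K)=1$. Divide the observations by $\max\{\sigma,2HB\}$ and apply Theorem 4.2. The last statement is Jensen's inequality. ∎

### 4.3. A Sharper Bound on the Cube

On the cube, tying variables together along diagonals is always feasible. This permits a nonadaptive reduction that removes $D$ altogether. It combines hashing (Tyagi & Gärtner, 2013; Nayebi et al., 2019) with neighborly polytopes, much as in the clustering construction of Barvinok et al. (2013).

**Proposition 4.4.** *Let $K=[-1,1]^D$. There is a symmetric convex body $Q$ of dimension $m=O(d\log(2dT))$ such that any convex bandit algorithm on $Q$ yields one for $K$, with worst-case expected regret larger by at most 1.*

*Proof.* Put $n=d^2T$. By Linial & Novik (2006), for some $m=O(d\log(2n/d))$ there is an $m$-dimensional polytope with vertices $\pm a_1,\dots,\pm a_n$ in which any $d$ vertices, no two antipodal, span a proper face. Let $Q=\{u:|\langle a_j,u\rangle|\le1\text{ for all }j\}$.

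Draw a uniform map $\chi:\{1,\dots,D\}\to\{1,\dots,n\}$, and send $u\in Q$ to $x(u)=(\langle a_{\chi(i)},u\rangle)_i\in K$. With probability at least $1-1/T$, the map $\chi$ is injective on $\mathcal A$. The hyperplanes supporting the faces then show that $x(u)_{\mathcal A}$ attains every sign vector. By convexity it attains all of $[-1,1]^{\mathcal A}$. So the convex function $f(x(u))$ has the same minimum as $f$. The failure event costs at most 1. ∎

The $\tilde O(m^{3/2}\sqrt T)$ bounds cited in the introduction thus become $\tilde O(d^{3/2}\sqrt T)$ on the cube. The next section shows that such dimension-free bounds are impossible on $\ell_p$ balls for fixed $p<\infty$.

## 5. Lower Bounds and Examples

A convex body is *unconditional* if it is invariant under changes of sign of the coordinates. It is a *packing body* if it lies in the nonnegative orthant and contains every $x'$ with $0\le x'\le x$ whenever it contains $x$. Fibers inherit either property. In both cases $(y,0)\in K$ for all $y\in K_V$.

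**Lemma 5.1.** *Let $Z$ be an unconditional or packing body. There is a random concave function $\theta$, drawn from a finite family and depending on at most two coordinates, such that $\max_Z\theta\ge1/2$ and, for all $z\in2Z$,*
$$|\theta(z)|\le2,\qquad\mathbb E\theta(z)\le1/4,\qquad\mathbb E\theta(z)^2\le144\,\lambda(Z).$$

*Proof.* Rescale so that $\max_Zz_i=1$ for each $i$. Then every $e_i$ lies in $Z$. Let $\xi$ be a uniform sign.

Suppose $Z$ is unconditional. Every finitely supported distribution on $Z$ gives a design, with $c=0$ and $w_i=|z_i|$. By the minimax theorem, some probability vector $q$ satisfies $\sum_iq_iz_i^2\le\lambda(Z)$ on $Z$. Take $\theta(z)=\xi z_i$ with $i\sim q$.

Suppose $Z$ is a packing body. If $\lambda(Z)>1/64$, take $\theta(z)=\xi(z_1-1/2)$. Otherwise, note that for $z\in Z$ and $t=\min_iz_i$, the box with corners $0$ and $(t,\dots,t)$ is a design of quality $t^2$. By the minimax theorem, some probability vector $q$ satisfies $\langle q,z\rangle\le\sqrt{\lambda(Z)}$ on $Z$. Take $\theta(z)=\min\{z_i,z_j\}$, with $i$ and $j$ drawn independently from $q$. On $2Z$,
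$$\mathbb E\theta(z)^2\le\mathbb Ez_iz_j=\langle q,z\rangle^2\le4\lambda(Z)\le1/16 .$$
Finally, $\theta((e_i+e_j)/2)\ge1/2$. ∎

**Theorem 5.2.** *Let $K$ be an unconditional or packing body, and let $d\ge2$. Then*

*(a) $R_T^*\ge2^{-11}\min\{T,\sqrt{T/\lambda(K)}\}$ for every $T$;*

*(b) $\liminf_{T\to\infty}R_T^*/\sqrt T\ge2^{-11}/\sqrt{\lambda_{d-1}(K)}$.*

*Proof.* Use standard Gaussian noise and fix an algorithm. Take a fiber $Z=K(y_0)$ with $|V|\le d-2$ and $y_0\in\operatorname{int}K_V$. For (a), take $V=\emptyset$. Write $\ell=\lambda(Z)$, take $\theta$ from Lemma 5.1, and define
$$\epsilon=2^{-8}\min\{1,(\ell T)^{-1/2}\},\qquad f_0=\kappa\|y-y_0\|,\qquad f_\theta=f_0-\epsilon\theta(z).$$
Here $\kappa>0$ is chosen so that $f_0\le1/2$, and $f_0=0$ if $V=\emptyset$. These functions are convex and depend on at most $d$ variables.

Call a round *near* if $2y_0-y_t\in K_V$. In a near round, averaging $(y_t,z_t)$ with $(2y_0-y_t,0)$ shows that $z_t\in2Z$. We claim that we may assume the following.

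1. Each $f_\theta$ has $\max f_\theta-\min f_\theta\le1$.
2. In rounds that are not near, $f_\theta(x_t)\ge0$.
3. Under $f_0$, the expectation of $\sum_t\theta(z_t)^2$, averaged over $\theta$, is at most $256\ell T$.

If $V=\emptyset$, all rounds are near, and the claims hold for every $T$ by Lemma 5.1. Otherwise $|\theta|\le B$ on $K$, and $f_0\ge\omega$ in rounds that are not near, for some $B,\omega>0$ independent of $T$. Claims 1 and 2 hold once $\epsilon B\le\min\{1/4,\omega\}$. If the expected regret under $f_0$ exceeds $\sqrt{T/\ell}$, there is nothing to prove. If not, the expected number of rounds that are not near is at most $\sqrt{T/\ell}/\omega$. The expectation in claim 3 is then at most $144\ell T+B^2\sqrt{T/\ell}/\omega$, which suffices for large $T$.

By claim 3, the Kullback–Leibler divergence between the laws of the history under $f_0$ and $f_\theta$ is at most $128\epsilon^2\ell T$ on average. By the inequalities of Pinsker and Jensen, their average total variation distance is at most $8\epsilon\sqrt{\ell T}\le1/32$.

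Let $S\in[-2T,2T]$ be the sum of $\theta(z_t)$ over the near rounds. Averaged over $\theta$, its expectation is at most $T/4$ under $f_0$, and hence at most $3T/8$ under $f_\theta$. Since $\min f_\theta\le-\epsilon/2$, claim 2 gives $R_T\ge\epsilon(T/2-S)$. So some $f_\theta$ has expected regret at least $\epsilon T/8$. This proves (a), and taking the supremum over fibers proves (b). ∎

**Corollary 5.3.** *The table in Section 1 holds for all $2\le d\le D$, all $T$ and all $p\in[1,\infty]$. The upper and lower bounds differ by a factor $O(d^7L^8)$.*

*Proof.* The fibers of each domain are rescaled domains of the same kind, in dimension at most $D$. By Theorems 4.2 and 5.2(a), it is enough to compute $\lambda(K)$ up to a constant.

For the $\ell_p$ ball, take $c=0$ and either $w=D^{-1/p}(1,\dots,1)$ or $w=e_i$ with $i$ uniform. This gives $\lambda(K)\ge\max\{D^{-2/p},D^{-1}\}$. Conversely, every design has $w\in K$ by symmetry and convexity. Hence $\lambda(K)\le\max_{w\in K}\|w\|_2^2/D$, which is the same quantity. The cube is the case $p=\infty$.

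For the nonnegative part, the box $[0,D^{-1/p}]^D$ gives $\lambda(K)\ge D^{-2/p}$. Conversely, every design has $w\le c$, so $\lambda(K)\le\min_i(2c_i)^2\le4D^{-2/p}$. ∎

The case $p=1$ separates convex from linear functions. On the simplex $\{x\ge0:\sum_ix_i\le1\}$, a linear function defines a bandit with $D+1$ arms and has regret $O(\sqrt{DT})$. Convex functions of just two unknown variables force regret of order $D\sqrt T$ for $T\ge D^2$.

## 6. Conclusions

Placing diagonal sampling inside the queries of an optimizer makes variable selection possible without any lower bound on the influence of a variable. For convex functions this gives $\sqrt T$ regret with the optimal power of the extrinsic dimension on the cube, on all $\ell_p$ balls, and on their nonnegative parts.

We have not determined the optimal power of $d$, and we count evaluations rather than running time. For bodies with $\lambda_d(K)\ll\lambda(K)$, our lower bound in terms of the fibers is only asymptotic, and the regret at short horizons remains open.
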